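# CONTROL AND UNBALANCED TRANSPORT WITH FROZEN NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung and Tran approximate unbalanced dynamic optimal transport by growing Gaussian networks whose inner weights and biases do not depend on time. We ask which *fixed* families of such frozen neurons suffice. We answer the question for all smooth neurons of at most linear growth, in every dimension $d\ge2$. A frozen network interpolates every dataset, and solves the unbalanced transport problem approximately, unless its neurons have a common zero, have a common period, are all affine, or are all multiples of one multiquadric. In particular one Gaussian neuron is enough. For balanced transport the least width is two, and the flows of any two distinct Gaussian neurons approximate the optimal flow uniformly in time.

**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas.

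## 1. Introduction

Let $(x_j,y_j)_{j=1}^M$ be a dataset in $\mathbb R^d\times\mathbb R^d$, $d\ge 2$, with distinct inputs and distinct outputs. In the control approach to supervised learning [15], one seeks parameters for which the flow of

$$\dot x=\sum_i W_i(t)\,\sigma\big(A_i(t)x+b_i(t)\big)\tag{1}$$

carries each $x_j$ to $y_j$. Phung and Tran [13] add a reaction term to the continuity equation of (1), so that mass may vary, and approximate an unbalanced transport by Gaussian networks. In their construction $A_i=\mathrm{Id}$, the biases are constant in time, and only the $W_i$ act as controls. Accuracy is gained by adding neurons and changing their centres.

We fix the neurons once and for all. Let $\sigma_1,\dots,\sigma_N:\mathbb R^d\to\mathbb R$ be the scalar components of the frozen maps $\sigma(A_ix+b_i)$. Then (1) becomes

$$\dot x=\sum_{i=1}^N w_i(t)\,\sigma_i(x),\qquad w_i(t)\in\mathbb R^d.\tag{2}$$

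The reaction is a freely chosen function in [13]. We require that it come from the same neurons:

$$\partial_t\mu_t+\nabla\cdot\Big(\sum_{i=1}^N w_i(t)\sigma_i\,\mu_t\Big)=\sum_{i=1}^N a_i(t)\sigma_i\,\mu_t,\qquad a_i(t)\in\mathbb R.\tag{3}$$

**Control Problem (I):** *For which $\sigma_1,\dots,\sigma_N$ can* (2) *interpolate every dataset?*

**Control and Transport Problem (II):** *For which $\sigma_1,\dots,\sigma_N$ can* (3) *bring a density arbitrarily close to any target? Can the solution follow a dynamic optimal transport on the way?*

Interpolation and transport turn out to have the same obstructions, and there are exactly four.

- **(O1)** The $\sigma_i$ have a common zero.
- **(O2)** The $\sigma_i$ have a common period $v\ne0$.
- **(O3)** All the $\sigma_i$ are affine.
- **(O4)** All the $\sigma_i$ are multiples of one function whose square is a polynomial of degree at most two.

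The last one is essentially Hardy's multiquadric $\sqrt{1+\|x\|^2}$ [10], a standard radial basis function. Its flows are the Lorentz transformations of its graph. By contrast, the single Gaussian neuron

$$\dot x=w(t)\,e^{-\|x\|^2}$$

interpolates every dataset, and so does the neuron $1+\sqrt{1+\|x\|^2}$.

Earlier interpolation theorems of small width use the inner parameters as controls [4, 15]. The theory in [7] rests on affine invariance of the control family, and the model in [19] contains all affine vector fields. For fixed vector fields, genericity theorems and particular examples are given in [1, 8]. The relation between interpolation and the transport of probability measures is studied in [3].

The result closest to ours is due to Agrachev and Sarychev [2, Theorem 6.3]. Using Hermite polynomials, they prove that the pair of neurons $1,\ e^{-\|x\|^2/2}$ interpolates all datasets and approximates diffeomorphisms. Scagliotti and Farinelli [16] apply this to optimal transport maps. We replace this example by a necessary and sufficient condition, and show that the constant neuron is superfluous for interpolation and for unbalanced transport. The density criterion of [2] cannot hold for one neuron, because all its flows preserve a volume form.

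The proof has three parts.

- First, we determine the Taylor expansions that the network generates at one point. The graded Lie algebra used for this goes back to Cartan; see [17]. Obstructions (O3) and (O4) appear here.
- Second, we show that two points can be moved independently unless they differ by a period. With at least two neurons, a classical Wronskian identity (see [14]) then gives all vector fields. The idea of finding a module inside a Lie algebra and spreading it by the group is familiar from [11].
- Finally, we use the reaction to concentrate a measure on a large finite set. This reduces transport to interpolation even when the volume form is preserved.

The answers are Theorems 11 and 12.

## 2. Settings and main results

**2.1. The group of a frozen network.** Fix $d\ge2$, $T>0$ and $\sigma_i\in C^\infty(\mathbb R^d)$ with $|\sigma_i(x)|\le C(1+\|x\|)$. Let $\mathcal N$ be their linear span. We call $\mathcal N$ *unobstructed* if none of (O1)–(O4) holds. We also need the following special case of (O2):

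- **(O2′)** There is $v\neq0$ with $\partial_v\sigma\equiv0$ for all $\sigma\in\mathcal N$.

Controls are piecewise constant. Measures are finite and nonnegative, and $d_{BL}$ is the bounded Lipschitz distance, which metrizes weak convergence. If $X_t$ is the flow of (2), the solution of (3) is

$$\mu_t=(X_t)_\#(e^{m_t}\mu_0),\qquad m_t(x)=\int_0^t\sum_i a_i(s)\sigma_i(X_s(x))\,ds .$$

Let $G$ be the group generated by the flows of the complete fields $\sigma w$, where $\sigma\in\mathcal N$ and $w\in\mathbb R^d$. Define

$$\mathfrak g=\mathrm{Lie}\{\Phi_*(\sigma w):\Phi\in G,\ \sigma\in\mathcal N,\ w\in\mathbb R^d\},\qquad V=\mathrm{span}\{\sigma\circ\Phi:\sigma\in\mathcal N,\ \Phi\in G\}.$$

Moving by $\Phi$, reacting and moving back multiplies a measure by $e^{\sigma\circ\Phi}$. Controls can be concatenated and rescaled in time. Hence

$$\text{for all }\Phi\in G\text{ and }F\in V\text{ there is a control with }X_T=\Phi,\ m_T=F.\tag{4}$$

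*In Subsections 2.1–2.3 we assume that* (O1) *fails.* Then the subgroup $G_w$ generated by the fields $\sigma w$, for a fixed $w\ne0$, is transitive on each line of direction $w$. Its elements have the form $x\mapsto x+\theta(x)w$. In particular, $G$ is transitive on $\mathbb R^d$.

We let $G$ act on three kinds of bundles $B\to\mathbb R^d$: powers of $\mathbb R^d$ with the diagonal action, Grassmann bundles, and the bundle whose sections are the torsion-free connections. A vector field $Z$ has a natural lift $\widehat Z$ to $B$. By the orbit theorem [18], each orbit is a connected immersed submanifold, with tangent space $\{\widehat Z(b):Z\in\mathfrak g\}$ at $b$.

**Lemma 1.** *Let $b\in B$ lie over $p$. If $\widehat Z(b)=0$ for all $Z\in\mathfrak g$ with $Z(p)=0$, then a smooth $G$-invariant section passes through $b$.*

**Lemma 2.** *If* (O2′) *fails, there is no smooth $G$-invariant distribution of rank strictly between $0$ and $d$.*

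The proofs are in Sections A.1 and A.2.

**2.2. Taylor expansions at one point.** Let $\mathcal P^k$ be the space of homogeneous polynomial vector fields of degree $k$, and $\mathcal S^k$ its divergence-free subspace. For $k\ge1$ we use the standard decomposition [9]

$$\mathcal P^k=\mathcal S^k\oplus\{r(x)\,x:\ r\text{ a homogeneous polynomial of degree }k-1\}\tag{5}$$

into two non-isomorphic irreducible $\mathfrak{sl}_d$-modules.

Let $\mathfrak g^k(p)\subset\mathcal P^k$ consist of the degree $k$ Taylor terms at $p$ of those $Z\in\mathfrak g$ whose lower terms vanish. Then $\mathfrak g^0=\mathbb R^d$ and $[\mathfrak g^k,\mathfrak g^l]\subset\mathfrak g^{k+l-1}$. For $\Phi\in G$, the linear map $D\Phi(p)$ identifies $\mathfrak g^k(p)$ with $\mathfrak g^k(\Phi(p))$, so we often omit $p$.

By Lemmas 1 and 2, the matrix algebra $\mathfrak g^1$ acts irreducibly on $\mathbb R^d$ if (O2′) fails. Since $[x_2^2e_1,x_1^ke_2]$ is a nonzero element of $\mathcal S^{k+1}$, induction gives

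$$\mathfrak g^1\supset\mathfrak{sl}_d\ \text{ and }\ \mathfrak g^2\supset\mathcal S^2\quad\Longrightarrow\quad\mathfrak g^k\supset\mathcal S^k\ \text{ for all }k.\tag{6}$$

If $\mathcal N=\mathbb R\sigma$, we may take $\sigma>0$. Then $G$ preserves $\omega=\sigma^{-1}dx_1\wedge\dots\wedge dx_d$, and so $\mathfrak g^k\subset\mathcal S^k$.

**Lemma 3.** *If $\dim\mathcal N=1$ and* (O2′), (O4) *fail, then $\mathfrak g^1=\mathfrak{sl}_d$.*

**Lemma 4.** *Under the same assumptions, $\mathfrak g^2=\mathcal S^2$.*

For several neurons we work with parallel fields. Given $w\ne0$, write

$$f'=\partial_wf,\qquad\{f,g\}=fg'-gf',\qquad M_w=\{f\in C^\infty(\mathbb R^d):fw\in\mathfrak g\}.$$

The space $M_w$ contains $\mathcal N$. It is closed under $\{\cdot,\cdot\}$, because $[fw,gw]=\{f,g\}w$.

**Lemma 5.** *If $\dim\mathcal N\ge2$ and* (O2′), (O3) *fail, there are $w$, $p$ and $f\in M_w$ with $f(p)=f'(p)=0\ne f''(p)$.*

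These lemmas are proved in Sections A.3–A.5.

**Proposition 6.** *Let $\mathcal N$ be unobstructed. If $\dim\mathcal N=1$, then $\mathfrak g^k=\mathcal S^k$ for all $k$. Otherwise $\mathfrak g^k=\mathcal P^k$ for all $k$.*

**2.3. From one point to many.**

**Proposition 7.** *Let $\mathcal N$ be unobstructed, $S\subset\mathbb R^d$ finite, $p\notin S$ and $r\ge0$. The fields of $\mathfrak g$ whose $r$-jets vanish on $S$ take every value at $p$. If $\dim\mathcal N\ge2$, they take every $r$-jet at $p$.*

**Proposition 8.** *Let $\mathcal N$ be unobstructed and $\dim\mathcal N\ge2$. For locally uniform convergence, $\mathfrak g$ is dense in $C(\mathbb R^d;\mathbb R^d)$ and $V$ is dense in $C(\mathbb R^d)$.*

Propositions 6–8 are proved in Sections 3.1–3.3.

**2.4. Reaction and tracking.** The next lemma does not require $V$ to be dense.

**Lemma 9.** *Let $\mu$ have infinite compact support $K$. Suppose that $V$ contains a function that is positive on $K$, and that its elements take arbitrary values on every finite set. Then the weak closure of $\{e^F\mu:F\in V\}$ contains finitely supported measures with arbitrarily many atoms.*

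To pass from Lie algebras to flows we use a version of the classical bracket extension principle; compare [1, 2].

**Lemma 10.** *Let $\mathcal F$ be a family of complete smooth vector fields on $\mathbb R^n$, closed under scalar multiples.*

1. *Let $U_t(x)$ be continuous, and Lipschitz in $x$ uniformly in $t\in[0,T]$. Suppose each $U_t$ is a locally uniform limit of elements of $\mathrm{Lie}\,\mathcal F$. Then concatenated flows of $\mathcal F$ approximate the flow of $U_t$ uniformly on $[0,T]\times K$, for every compact $K$.*
2. *If the fields of $\mathcal F$ are real analytic, the $C^\infty_{loc}$ closure of $\mathrm{Lie}\,\mathcal F$ is invariant under their flows.*

The proofs are in Sections A.6 and A.7.

**2.5. Solution of Problems (I) and (II).**

**Theorem 11.** *The following are equivalent.*

- (a) *None of* (O1)–(O4) *holds.*
- (b) *For every dataset there is a control with $X_T(x_j)=y_j$ for all $j$.*
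- (c) *For every dataset and all $c_j\in\mathbb R$, there is a control with $X_T(x_j)=y_j$ and $m_T(x_j)=c_j$ for all $j$.*
- (d) *For every $\mu_0$ with infinite compact support, every measure $\nu$ and every $\varepsilon>0$, there is a control with $d_{BL}(\mu_T,\nu)<\varepsilon$.*

**Theorem 12.** *Let $\mathcal N$ be unobstructed and $0<\varepsilon<T$.*

1. *Suppose the neurons are real analytic. Let $(\rho_t)_{t\in[0,T]}$ be a weakly continuous curve of measures, where $\rho_0$ has infinite compact support. Then some solution of* (3) *with $\mu_0=\rho_0$ satisfies $d_{BL}(\mu_t,\rho_t)<\varepsilon$ for all $t\in[\varepsilon,T]$.*

2. *Suppose $\dim\mathcal N\ge2$. Let a velocity $\xi_t(x)$ and a reaction $\zeta_t(x)$ be continuous, and Lipschitz in $x$ uniformly in $t$. Let $\mathbb T_t$ be the flow of $\xi_t$ and let $K$ be compact. Then some control satisfies*
$$\sup_{x\in K}\Big(\|X_t(x)-\mathbb T_t(x)\|+\Big|m_t(x)-\int_0^t\zeta_s(\mathbb T_s(x))\,ds\Big|\Big)<\varepsilon$$
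*at $t=T$. For analytic neurons this can be achieved for all $t\in[0,T]$ at once. If $\zeta=0$, one can take all $a_i=0$.*

3. *Suppose $\dim\mathcal N\ge2$ and the neurons are analytic. Let $\mu_0,\nu$ be compactly supported probability measures, with $\mu_0$ absolutely continuous, and let $\nabla\phi$ be the Brenier map* [6] *between them. There are flows $X^n$ of* (2) *such that*
$$\int\sup_{t\in[0,T]}\Big\|X^n_t(x)-\frac{T-t}{T}x-\frac tT\nabla\phi(x)\Big\|^2d\mu_0(x)\longrightarrow0 .$$

4. *Suppose $\mathcal N=\mathbb R\sigma$ with $\sigma>0$, and all $a_i=0$. If $\mu_0\le c\,\sigma^{-1}dx$, every weak limit of reachable measures obeys the same bound. Thus one neuron cannot solve all balanced transport problems.*

The theorems are proved in Sections 3.4 and 3.5.

**Remark 13.** For the Gaussian neurons of [13], the least width is one for interpolation and unbalanced transport, and two for balanced transport. Any two distinct centres will do. The neuron $(1+\|x\|^2)^\beta$, $\beta\le\frac12$, is unobstructed exactly when $\beta\notin\{0,\frac12\}$.

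Fewer than $d$ ridge neurons always have a common period. The $d$ logistic neurons $(1+e^{-x_i})^{-1}$ are unobstructed. For $\tanh$ the least width is $d+1$, since $d$ such neurons have a common zero or a common period, while $d+1$ generic ones have neither.

**Remark 14.** Theorem 12 concerns measures and trajectories. We do not claim convergence of velocities or kinetic energies, and we give no bound on the weights. Smoothness alone does not give uniformity in time in part 2: if all neurons are constant on a ball, points move rigidly while they remain in it.

## 3. Proofs of the main results

**3.1. Proof of Proposition 6.** For $\dim\mathcal N=1$, combine Lemmas 3 and 4 with (6). Now let $\dim\mathcal N\ge2$.

The evaluation map $\mathbb R^d\to\mathbb P(\mathcal N^*)$ is not constant, so its differential is nonzero at some point. Thus some $\tau\in\mathcal N$ vanishes there with nonzero gradient. At that point, the subspace

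$$\Xi=\{\eta:\ w\eta^{\top}\in\mathfrak g^1\text{ for all }w\}$$

contains $\nabla\tau$. Since $[B,w\eta^\top]=(Bw)\eta^\top-w(B^\top\eta)^\top$, it is invariant under $B^\top$ for all $B\in\mathfrak g^1$. Irreducibility gives $\Xi=\mathbb R^d$, so $\mathfrak g^1=\mathcal P^1$.

Take $w,p,f$ from Lemma 5, and $\sigma\in\mathcal N$ with $\sigma(p)f''(p)=1$. Then

$$g=\{\sigma,f\}\in M_w\quad\text{satisfies}\quad g(p)=0,\quad g'(p)=1.\tag{7}$$

Put $u=f+\{g,f\}=(1-g')f+gf'$. Both summands on the right are products of two functions vanishing at $p$. So $u(p)=0$, $\nabla u(p)=0$ and $u''(p)=2f''(p)\ne0$.

Hence $\mathfrak g^2(p)$ contains $q\,w$, where $q$ is a quadratic form with $q(w)\ne0$. This field belongs to neither summand of (5), so $\mathfrak g^2=\mathcal P^2$. By (6), $\mathfrak g^k\supset\mathcal S^k$ for all $k$. Finally, $[x_2^ke_1,x_1^2e_1]=2x_1x_2^ke_1$ has nonzero divergence, so $\mathfrak g^{k+1}=\mathcal P^{k+1}$. ∎

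**3.2. Proof of Proposition 7.** The algebra $\mathcal G=\bigoplus_k\mathfrak g^k(p)$ has no proper nonzero graded ideal. Indeed, by differentiation a nonzero graded ideal contains a nonzero constant field, and hence all constant fields. It then contains all partial derivatives of elements of $\mathcal G$. These span $\mathcal G$, by Proposition 6 and the irreducibility of $\mathcal S^k$.

Let $I_r(S)$ consist of the fields of $\mathfrak g$ whose $r$-jets vanish on $S$. Form the leading terms at $p$ of $I_r(S)$, as in Subsection 2.2, and let $\mathfrak a(S)\subset\mathcal G$ be the intersection over $r$ of these graded spaces. A bracket has zero $r$-jet wherever one of its factors has zero $(r+1)$-jet. Therefore $\mathfrak a(S)$ is a graded ideal, and

$$[\mathfrak a(S),\mathfrak a(S')]\subset\mathfrak a(S\cup S').$$

If $\mathfrak a(S)=\mathcal G$, the proposition follows by correcting one Taylor term at a time. It thus suffices to prove $\mathfrak a(\{q\})\ne0$ for each $q\ne p$.

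Suppose $\mathfrak a(\{q\})=0$. Then for some $r$ all fields of $I=I_r(\{q\})$ vanish at $p$. We claim that every $Z\in\mathfrak g$ with $Z(q)=0$ vanishes at $p$. Note that $[Z,I]\subset I$.

If $Z(p)\ne0$, choose a linear form $\ell$ with $\ell(Z(p))=1$ and a vector $e\ne0$ in its kernel. For each $n$, some field of $\mathfrak g$ has the divergence-free leading term $\ell^ne$ at $p$. Since $I$ has finite codimension, it contains a nontrivial combination $U$ of these fields, with leading term $c\,\ell^ne\neq0$. Then $(\mathrm{ad}\,Z)^nU\in I$ has the value $c\,n!\,e\ne0$ at $p$. This contradiction proves the claim.

Lemma 1, applied to $(q,p)\in\mathbb R^d\times\mathbb R^d$, gives a smooth map $\psi$ that commutes with $G$ and has $\psi(q)=p$. Differentiating along the flows gives

$$\sigma(x)\,D\psi(x)\,w=\sigma(\psi(x))\,w\qquad(\sigma\in\mathcal N,\ w\in\mathbb R^d).$$

Thus $D\psi=\lambda(x)\mathrm{Id}$. Each $\psi_i$ depends only on $x_i$, and $d\ge2$, so $\lambda$ is constant. We obtain $\psi(x)=\lambda x+v$ and $\sigma\circ\psi=\lambda\sigma$ for all $\sigma\in\mathcal N$. If $\lambda\ne1$, the fixed point of $\psi$ is a common zero. If $\lambda=1$, then $v=p-q$ is a common period. Both are excluded. ∎

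**3.3. Proof of Proposition 8.** Fix $w$ as in Lemma 5. For $f_1,f_2,f_3\in M_w$, let $W=W(f_1,f_2,f_3)$ be their Wronskian in the direction $w$. Put $b_1=\{f_2,f_3\}$, $b_2=\{f_3,f_1\}$ and $b_3=\{f_1,f_2\}$. Expanding determinants gives

$$\sum f_ib_i=\sum f_i'b_i=\sum f_ib_i'=0,\qquad\sum f_ib_i''=-\sum f_i'b_i'=W.$$

Consequently, for every constant $\lambda$,

$$\sum_{i=1}^3(f_i\partial_w+\lambda f_i')(b_i\partial_w+\lambda b_i')=(\lambda-\lambda^2)W.\tag{8}$$

The differential operator $P=\sum_i\mathrm{ad}(f_iw)\,\mathrm{ad}(b_iw)$ has order at most two and preserves $\mathfrak g$. On the components transverse to $w$, the operator $\mathrm{ad}(fw)$ acts as $f\partial_w$. On fields parallel to $w$ it acts as $f\partial_w-f'$. So (8), with $\lambda=0$ and $\lambda=-1$, yields

$$P\mathfrak g\subset M_w\,w,\qquad P(hw)=-2Wh\,w\quad(h\in C^\infty).$$

In particular, all Wronskians of triples in $M_w$ belong to the unital algebra

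$$\mathcal A=\{a\in C^\infty(\mathbb R^d):aM_w\subset M_w\}.$$

Choose $(f_1,f_2,f_3)=(\sigma,g,f)$ as in (7). Then $\Omega=\{W\ne0\}$ is a nonempty open set. Let $x\in\Omega$ and $y\ne x$. By Proposition 7, some $Z\in\mathfrak g$ has the $4$-jet of $f_1w$ at $x$ and zero $4$-jet at $y$. Write $PZ=hw$. The function $h$ has the $2$-jet of $-2Wf_1$ at $x$ and zero $2$-jet at $y$. Hence $W(h,Wf_2,Wf_3)\in\mathcal A$ equals $-2W(x)^4\neq0$ at $x$ and vanishes at $y$.

By the Stone–Weierstrass theorem, the closure of $\mathcal A$ contains every continuous function that agrees at all pairs of points not separated by $\mathcal A$. It therefore contains $C_c(\Omega)$. As $M_w$ has no common zero, the closure of $\mathfrak g$ contains $C_c(\Omega)\,w$. By invariance it contains $C_c(\Phi(\Omega))\,\Phi_*w$ for all $\Phi\in G$.

The vectors $\Phi_*w(x)$ with $x\in\Phi(\Omega)$ span a nonzero smooth invariant distribution. By Lemma 2 it has rank $d$. A partition of unity now proves that $\mathfrak g$ is dense.

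The $C^\infty_{loc}$ closure of $V$ is invariant under composition with $G$. It is therefore invariant under differentiation along the fields $\Phi_*(\sigma e)$, $e\in\mathbb R^d$, and hence along $\mathfrak g$. So the locally uniform closure of $V$ contains $Z\cdot\nabla F$ for all continuous $Z$ and all $F\in V$. Some neuron is nonconstant and $G$ is transitive, so at every point some $F\in V$ has nonzero gradient. Another partition of unity finishes the proof. ∎

**3.4. Proof of Theorem 11.** We first show that each obstruction rules out (b), hence (c), and also (d).

*Under* (O1), a common zero $p$ is fixed and its mass never changes. If $\mu_0\ge\delta_p$, the total mass stays at least one.

*Under* (O2), the flows commute with the translation $\theta_v$ by $v$, which rules out (b). Measures of the form $\kappa+(\theta_v)_\#\kappa$ keep that form. They satisfy $\mu(E)\le\mu(E+v)+\mu(E-v)$, so they cannot converge to $\delta_0$.

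*Under* (O3), the flows are affine. A set contained in a line stays in a line, so it cannot approach three non-collinear points.

*Under* (O4), we may assume that (O1) and (O2) fail. The polynomial $\sigma^2$ is then positive, with positive definite quadratic part. After an affine change of variables and a scaling, $\sigma=\sqrt{1+\|x\|^2}$. Along $\dot x=\sigma(x)w$ we have $\frac d{dt}\sigma(x)=x\cdot w$. It follows that

$$J(x,y)=\sigma(x)\sigma(y)-x\cdot y$$

is constant along any pair of trajectories. Thus $\max J$ over pairs of points of the support is conserved. Since $J(0,y)\to\infty$ as $\|y\|\to\infty$, (b) fails, and $\delta_0+\delta_y$ cannot be approached for large $y$.

Now assume (a). By Proposition 7, the orbits of $G$ on $M$-tuples of distinct points are open. The space of such tuples is connected because $d\ge2$. This gives (b).

Suppose that $\sum_j\gamma_jF(x_j)=0$ for all $F\in V$. By (b) and continuity, $\sum_j\gamma_j\sigma(z_j)=0$ for all $\sigma\in\mathcal N$ and all $z_1,\dots,z_M$. Taking $\sigma$ nonconstant gives $\gamma=0$. So the elements of $V$ take arbitrary values on finite sets, and (4) gives (c).

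The space $V$ contains a function that is positive on $\operatorname{supp}\mu_0$. This is clear if $\dim\mathcal N=1$, and otherwise follows from Proposition 8. Hence Lemma 9 applies. The maps $\mu\mapsto\Phi_\#(e^F\mu)$ are weakly continuous on measures carried by a fixed compact set. We have just seen that they act transitively on sums of $M$ distinct atoms with positive weights. Therefore:

> $(*)$ For arbitrarily large $M$, every measure whose support has exactly $M$ points is a weak limit of measures reachable from $\mu_0$ and carried by a common compact set.

Approximate $\nu$ by a finitely supported measure, and add light atoms until their number is such an $M$. This proves (d). ∎

**3.5. Proof of Theorem 12.** Part 4 holds because $G$ preserves $\sigma^{-1}dx$ and the bound is weakly closed.

For the other parts, regard $(X_t,m_t)$ as a flow on $\mathbb R^{d+1}$ whose generating fields do not depend on the last coordinate. Put

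$$\mathcal F_0=\{(\sigma w,0)\}\cup\{(0,\sigma)\},\qquad\mathcal F_1=\{(\Phi_*(\sigma w),0)\}\cup\{(0,\sigma\circ\Phi)\}.$$

The fields of $\mathcal F_1$ are push-forwards of those of $\mathcal F_0$ by flows of the system, and $\mathrm{Lie}\,\mathcal F_1\supset\mathfrak g\times V$. For analytic neurons, Lemma 10(2) shows that the closure of $\mathrm{Lie}\,\mathcal F_0$ also contains $\mathfrak g\times V$.

*Part 2.* By Proposition 8, Lemma 10(1) applies to $U_t=(\xi_t,\zeta_t)$ and $\mathcal F_1$. Every composition of flows of $\mathcal F_1$ is the time $T$ map of a control. This proves the assertion at $t=T$. For analytic neurons we use $\mathcal F_0$ instead. Its concatenated flows are themselves trajectories of the system, so the estimate holds at all times. If $\zeta=0$, we omit the last coordinate.

*Part 3.* Since $\nu$ has compact support, $\phi$ may be taken convex and Lipschitz on $\mathbb R^d$. Let $\phi_n$ be its mollification at scale $1/n$, plus $\|x\|^2/(2n)$. Its Hessian is bounded above and below by positive constants. The maps $\frac{T-t}{T}x+\frac tT\nabla\phi_n(x)$ are therefore the flow of a Lipschitz field, and part 2 applies to them. Also $\nabla\phi_n\to\nabla\phi$ almost everywhere, boundedly on $\operatorname{supp}\mu_0$. Dominated convergence concludes.

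*Part 1.* The family $(\rho_t)$ is tight and has bounded mass. A fine partition of unity on a large ball gives a curve $\tilde\rho_t=\sum_{j=1}^Mc_j(t)\delta_{x_j}$ that is uniformly within $\varepsilon/3$ of $\rho_t$. By adding light atoms, we arrange that the $c_j$ are positive and continuous and that $M$ is as in $(*)$.

The space $\mathfrak g\times V$ takes arbitrary values on finite subsets of $\mathbb R^d$. So does $\mathrm{Lie}\,\mathcal F_0$, whose closure contains it. The system for $M$ distinct particles and their logarithmic masses is thus bracket generating. By the Chow–Rashevskii theorem, any two states in a connected open set can be joined inside that set. Applying this on short time intervals gives a control on $[\varepsilon,T]$ whose solution from $\tilde\rho_\varepsilon$ stays within $\varepsilon/3$ of $\tilde\rho_t$.

Fix this control. Among measures carried by a fixed compact set, the solution depends continuously on the state at time $\varepsilon$, uniformly in $t$. It remains to use $(*)$ on $[0,\varepsilon]$ to bring $\rho_0$ close enough to $\tilde\rho_\varepsilon$. ∎

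## Appendix A. Proofs of the lemmas

**A.1. Proof of Lemma 1.** Let $\mathcal O$ be the orbit of $b$. By the hypothesis and equivariance, the projection $\pi:\mathcal O\to\mathbb R^d$ is a surjective local diffeomorphism.

Given $x$, choose $\sigma\in\mathcal N$ with $\sigma(x)\ne0$. Let $\Phi_t$, $t\in\mathbb R^d$, be the composition of the time $t_i$ flows of $\sigma e_i$. Then $t\mapsto\Phi_t(x)$ maps a neighbourhood $D$ of $0$ diffeomorphically onto a neighbourhood $U$ of $x$. The map $(t,b')\mapsto\Phi_t(b')$ identifies $D\times\pi^{-1}(x)$ with $\pi^{-1}(U)$. Hence $\pi$ is a connected covering of $\mathbb R^d$, and so a diffeomorphism. Its inverse is the required section. ∎

**A.2. Proof of Lemma 2.** Let $E$ be such a distribution. For a local section $Y$ we have

$$[\sigma w,Y]=\sigma\partial_wY-(\partial_Y\sigma)w\in E.$$

Hence, for any smooth curves $y(t)$ and $Y(t)\in E(y(t))$,

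$$\sigma(y)\,\dot Y\equiv\partial_Y\sigma(y)\,\dot y\pmod{E(y)}\qquad(\sigma\in\mathcal N).\tag{9}$$

If $0\neq v\in E(x)$, the differential at $x$ of an element of $G_v$ has the form $\mathrm{Id}+v\,\nabla\theta^\top$, which preserves $E(x)$. Therefore $E(x+sv)=E(x)$ for all $s$.

Fix such $x$ and $v$. Choose $w\notin E(x)$ and $Y(t)\in E(x+tw)$ with $Y(0)=v$. By (9), $\dot Y(0)\equiv kw$ for a number $k$. For each $s$ we may also apply (9) to the curve $y(t)=x+tw+sY(t)$. This gives

$$k\,\sigma(x+sv)=(1+sk)\,\partial_v\sigma(x+sv)\qquad(\sigma\in\mathcal N).$$

If $k\ne0$, then $x-v/k$ is a common zero. So $k=0$ and $\partial_v\sigma(x)=0$. As $x$ and $v$ were arbitrary, (9) now says that $E$ is constant. Thus (O2′) holds. ∎

**A.3. Proof of Lemma 3.** Put $s=\sigma^2/2$. Since $[\sigma u,\sigma v]=(vu^\top-uv^\top)\nabla s$, we have $A\nabla s\in\mathfrak g$ for every skew matrix $A$. Also $[\sigma w,A\nabla s]=\sigma A\,D^2s\,w$. Subtract from each of these fields the field $\sigma e$ with the same value at $p$. We find that $\mathfrak h=\mathfrak g^1(p)$ contains

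$$AH\quad\text{and}\quad A\,\partial_wD^2s(p),\qquad\text{where }H=D^2\sigma(p).\tag{10}$$

Recall that $\mathfrak h\subset\mathfrak{sl}_d$ is irreducible. Suppose that $\mathfrak h\ne\mathfrak{sl}_d$ at one point, and hence at all points. Let $p$ be a point with $H\ne0$.

*The matrix $H$ is invertible.* Otherwise let $K=\ker H\neq0$. By (10), $\mathfrak h$ contains

$$\mathfrak n=\mathrm{span}\{k\eta^\top:k\in K,\ \eta\perp K\}.$$

Let $\mathfrak m$ be the orthogonal space of $\mathfrak h$ in $\mathfrak{gl}_d$ for the form $\operatorname{tr}(BB')$. The ideal $\mathfrak h\cap\mathfrak m$ is solvable by Cartan's criterion. It is central, because an irreducible matrix Lie algebra is reductive [5, Ch. I, §6]. A nilpotent matrix commuting with an irreducible algebra is zero. So $\mathfrak n\cap\mathfrak m=0$.

Any $B\in\mathfrak m$ is orthogonal to $\mathfrak n$, which means $BK\subset K$. Hence $[B,\mathfrak n]\subset\mathfrak n\cap\mathfrak m=0$. Commutation with all $k\eta^\top$ forces $B-\lambda\mathrm{Id}\in\mathfrak n$ for some $\lambda$. Since $\mathrm{Id}\in\mathfrak m$, we get $B=\lambda\mathrm{Id}$. Thus $\mathfrak h=\mathfrak{sl}_d$, a contradiction.

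*We have $D^3s(p)=0$.* The matrices $AH$ form $\mathfrak{so}(H)$. For $d\ge3$, the quotient $\mathfrak{sl}_d/\mathfrak{so}(H)$ is the irreducible module of traceless symmetric tensors. For $d=2$, every two-dimensional subalgebra of $\mathfrak{sl}_2$ is reducible. In both cases $\mathfrak h=\mathfrak{so}(H)$.

By (10), the matrix $B=\partial_wD^2s(p)H^{-1}$ is such that $AB$ is skew for all skew $A$. Take $A=uv^\top-vu^\top$ with $u,v$ independent. The skew matrix $AB$ has range in $\mathrm{span}(u,v)$, so it is a multiple of $A$. Thus every $u$ is an eigenvector of $B^\top$, and $B=\lambda(w)\mathrm{Id}$. Symmetry of $D^3s$ gives $\lambda(w)Hu=\lambda(u)Hw$. Taking $u,w$ independent gives $\lambda=0$.

So $D^3s=0$ wherever $D^2\sigma\ne0$. It also vanishes in the interior of $\{D^2\sigma=0\}$, where $\sigma$ is locally affine. By continuity $D^3s\equiv0$, which is (O4). ∎

**A.4. Proof of Lemma 4.** Since $\mathcal S^2$ is irreducible, we must only exclude $\mathfrak g^2=0$.

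In that case, the $2$-jets at $p$ of the fields of $\mathfrak g$ vanishing at $p$ form a copy of $\mathfrak{sl}_d$. It acts affinely on the Christoffel symbols at $p$, and has a fixed point by Whitehead's lemma. Lemma 1 gives a $G$-invariant torsion-free connection $\mathrm D$. A field preserving a connection is determined by its $1$-jet at a point [12, Ch. VI]. Hence $\dim\mathfrak g<\infty$.

*The case $d=2$.* Write $\mathrm D\omega=\alpha\otimes\omega$. The covector $\alpha$ is $\mathfrak{sl}_2$-invariant, so it is zero. The curvature is then $\omega\otimes R$, with $R$ traceless and commuting with $\mathfrak{sl}_2$. So $\mathrm D$ is flat.

Its developing map is a local diffeomorphism $y:\mathbb R^2\to\mathbb R^2$, which we normalize by $\omega=dy_1\wedge dy_2$. The fields $\sigma e_i$ are affine in $y$. Their contractions with $\omega$ are $dx_2$ and $-dx_1$. Hence $x=Q(y(x))$ for a polynomial map $Q$ of degree at most two, and $\sigma=(\det DQ)\circ y$.

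The image of $y$ is open, and it equals the closed set $\{z:y(Q(z))=z\}$. So $y$ is onto and $\det DQ$ has no zero. Write

$$DQ(z)=DQ(0)\big(\mathrm{Id}+B(z,\cdot)\big)$$

with $B$ symmetric and bilinear. No matrix $B(z,\cdot)$ can have a nonzero real eigenvalue.

The cubic form $\det(z,B(z,z))$ vanishes at some $e\ne0$. Then $B(e,e)\in\mathbb Re$, and so $B(e,e)=0$. In a basis $(e,e')$ the matrix $B(e,\cdot)$ is triangular, so its diagonal vanishes and $B(e,e')\in\mathbb Re$. Now every $B(z,\cdot)$ is triangular, and hence has zero diagonal. Thus $\det DQ$ and $\sigma$ are constant, a contradiction.

*The case $d\ge3$.* Since (O4) fails, $\sigma^2$ is not a polynomial of degree at most two on some line $p+\mathbb Rv$. Choose $p$ on that line with $\partial_v\sigma(p)\ne0$. Let $0\ne e\perp\nabla\sigma(p)$, and let $\Pi=p+\mathrm{span}(v,e)$.

The Lie algebra of the planar neuron $\sigma|_\Pi$ consists of restrictions of fields of $\mathfrak g$, so it is finite dimensional. By Lemma 3, the case $d=2$ and (6), $\sigma|_\Pi$ satisfies (O2′). Its invariant direction is orthogonal to $\nabla\sigma(p)$, so it is that of $e$. Hence

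$$\sigma(p+tv+e)=\sigma(p+tv)\qquad\text{for all }t\text{ and all }e\perp\nabla\sigma(p).$$

This gives (O2′) on $\mathbb R^d$, a contradiction. ∎

**A.5. Proof of Lemma 5.** Suppose that $f(p)=f'(p)=0$ implies $f''(p)=0$, for all $w$, all $p$ and all $f\in M_w$.

*Step 1: restrictions to a line.* Let $L$ have direction $w$. Since $G_w$ is transitive on $L$ and preserves $M_w\,w$, the dimension of $\{(f(p),f'(p)):f\in M_w\}$ is the same for all $p\in L$. Locally on $L$, choose one or two elements whose $1$-jets form a basis of this space. They solve a common equation $f''=\alpha f+\beta f'$ with smooth coefficients. By our supposition, every $f\in M_w$ solves it. Hence $\dim M_w|_L\le2$, and nonzero restrictions have only simple zeros.

If a nonzero $f\in M_w|_L$ vanishes at $p$, complete it to a basis $(f,g)$ with $g(p)\ne0$. From $\{f,g\}(p)=-f'(p)g(p)$ we see that the trace of $\{f,\cdot\}$ on $M_w|_L$ is $-f'(p)$. Derivatives at consecutive simple zeros have opposite signs. So $f$ has at most one zero on $L$.

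It follows that the zero set of any nonzero $\tau\in\mathcal N$ contains the line through any two of its points, and that $\nabla\tau\ne0$ on it. This set is therefore empty or a hyperplane.

*Step 2: a positive neuron.* Let $\mathcal C\subset\mathcal N^*\setminus\{0\}$ be the set of positive multiples of the evaluation functionals. The evaluations at points of a line $L$ lie in a space of dimension $\dim\mathcal N|_L\le2$.

In dimension one they lie on a ray. In dimension two, no two of them are proportional, by Step 1. Their polar angle is then monotone, and any two of its values differ by less than $\pi$. In both cases their positive multiples form a convex set. So $\mathcal C$ is convex.

Separating $\mathcal C$ from the origin gives a nonzero $\sigma\in\mathcal N$ with $\sigma\ge0$. Its gradient would vanish at a zero, so $\sigma>0$.

*Step 3: ridge functions.* Let $\tau\in\mathcal N\setminus\mathbb R\sigma$ and $h=\tau/\sigma$. The level sets of $h$ are disjoint hyperplanes. After a rotation, $h=h(x_1)$ with $\dot h$ nowhere zero.

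On any line of direction $w$ with $w_1=1$, the function $\{\sigma,\tau\}=\sigma^2\dot h$ is a combination of $\sigma$ and $\tau$. So $\psi=\sigma\dot h$ is an affine function of $h$ on that line. Fix $r$, and define $\kappa$ by $h(r)=\kappa h(r-1)+(1-\kappa)h(r+1)$. Then

$$\psi\Big(r,\frac{y+z}2\Big)=\kappa\,\psi(r-1,y)+(1-\kappa)\,\psi(r+1,z)\qquad(y,z\in\mathbb R^{d-1}).$$

Differentiating once in $y$ and once in $z$ shows that $\sigma(r,\cdot)$ is affine. Being positive, it is constant. Thus both $\sigma$ and $\tau$ depend only on $x_1$.

If $\sigma$ is nonconstant, it determines this direction independently of $\tau$, and (O2′) holds. So $\sigma$ is constant. Every nonconstant element of $\mathcal N$ is then $u_1(\ell_1(x))$, with $\ell_1$ linear and $\dot u_1$ nowhere zero.

Since (O2′) fails, there is another such element $u_2(\ell_2(x))$ with $\ell_2$ independent of $\ell_1$. Their sum is again a function of one linear form. Hence $\dot u_1(\ell_1)/\dot u_2(\ell_2)$ is constant, and $u_1$ is affine. This gives (O3), a contradiction. ∎

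**A.6. Proof of Lemma 9.** Let $\mathcal O$ be the weak closure in question. It is invariant under multiplication by $e^F$, $F\in V$.

We use the following fact twice. If the components of $\mathbf F\in V^n$ are linearly independent on $\operatorname{supp}\nu$, then

$$\theta\longmapsto\int\mathbf F\,e^{\theta\cdot\mathbf F}\,d\nu\quad\text{is a local diffeomorphism at }0\in\mathbb R^n.\tag{11}$$

Indeed, its derivative is a positive definite Gram matrix.

Fix $k$, and take $n>k(d+1)$. Choose $\mathbf F=(F_1,\dots,F_n)$ independent on $K$, with $F_1>0$ on $K$. The vectors $\sum_{j\le k}c_j\mathbf F(z_j)$ form a smooth image of $\mathbb R^{k(d+1)}$, which is a null set in $\mathbb R^n$. By (11), there is a vector $\mathbf m$ outside this set for which

$$\mathcal K_0=\Big\{\nu\in\mathcal O:\int\mathbf F\,d\nu=\mathbf m\Big\}$$

is nonempty. The set $\mathcal K_0$ is compact, because $F_1>0$ bounds the mass. Each of its elements has more than $k$ points in its support.

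Let $H_1,H_2,\dots\in V$ be dense in $V|_K$ for the uniform norm. Let $\mathcal K_i$ be the set of maximizers of $\int H_i\,d\nu$ on $\mathcal K_{i-1}$. Choose $\nu\in\bigcap_i\mathcal K_i$. Put $S=\operatorname{supp}\nu$, and let $E$ be the span of $F_1|_S,\dots,F_n|_S$.

Suppose that some $H_i|_S$ lies outside $E$, and take the least such $i$. Apply (11) to a basis of $E$ together with $H_i$. We obtain $\nu'=e^F\nu\in\mathcal O$ with the same integrals on $E$ and a larger integral of $H_i$. The integrals of $\mathbf F,H_1,\dots,H_{i-1}$ are unchanged, so $\nu'\in\mathcal K_{i-1}$. This contradicts $\nu\in\mathcal K_i$.

Hence $V|_S=E$ has dimension at most $n$. Since the elements of $V$ take arbitrary values on finite sets, $k<\#S\le n$. ∎

**A.7. Proof of Lemma 10.** (1) Let $Z\in\mathrm{Lie}\,\mathcal F$. There are concatenations of flows of $\mathcal F$ whose end map is $\mathrm{id}+hZ+o(h)$ and whose intermediate displacements are $o(1)$, locally uniformly as $h\downarrow0$. For a bracket of length $k$, use the iterated group commutator with times $h^{1/k}$. For a sum, compose. Each concatenation can be rescaled to last time $h$.

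Let $K'$ be the closed $1$-neighbourhood of the trajectories of $U_t$ starting in $K$, and let $L$ be a Lipschitz constant of $U_t$. Choose a piecewise constant $Z_t\in\mathrm{Lie}\,\mathcal F$, on a uniform partition, with $\|Z_t-U_t\|\le\delta$ on $K'$. Refine the partition into steps of length $h$, and use the above concatenations on each step. As long as they are at most one, the errors at the nodes satisfy

$$e_{i+1}\le(1+Lh)e_i+\delta h+o(h).$$

So $e_i\le(\delta+o(1))Te^{LT}$. Choose $\delta$ small, and then $h$ small.

(2) Let $\Lambda$ be a compactly supported distribution that annihilates $\mathrm{Lie}\,\mathcal F$. For $Y\in\mathcal F$ and $Z\in\mathrm{Lie}\,\mathcal F$, the function $t\mapsto\Lambda((e^{tY})_*Z)$ is real analytic on $\mathbb R$. Its derivatives at $0$ are $\pm\Lambda((\mathrm{ad}\,Y)^kZ)=0$, so it vanishes identically. The Hahn–Banach theorem and the continuity of $(e^{tY})_*$ finish the proof. ∎
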